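# NEARLY PARAMETRIC ESTIMATION OF A MULTIVARIATE DENSITY WITH SHAPE RESTRICTIONS ON LINES

Claude

*Autonomous unpublished manuscript*

*Abstract:* A density on $\mathbb R^d$, $d\ge2$, is assumed to have the following shape: along every line and for every $k$, its $k$th derivative changes sign at most $\lambda k$ times. The normal, Cauchy, $t$, and generalized hyperbolic densities have this shape with $\lambda=1$. No bound is placed on the size of any derivative. For $\lambda<2$ and bounded densities with a finite moment of some positive order, a minimum-distance estimator without bandwidth or knots has $L_1$ risk $O((\log n)^{d/2}n^{-1/2})$ in each fixed dimension. Under a uniform bound on height and tails, this rate is minimax for $1<\lambda<2$. At $\lambda=2$ the minimax risk is at least of order $n^{-2/(d+1)}$, so two is the exact threshold when $d\ge4$. The upper bound rests on a geometric fact: the places where such a function is far from a polynomial lie in a single thin slab.

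*Key words and phrases:* Bell-shaped density, curse of dimensionality, heavy tails, minimax rate, piecewise polynomials, shape restrictions.

## 1. Introduction and Background

A shape assumption can take the place of a smoothing parameter, but the familiar shapes give slow rates. For bounded decreasing densities on an interval, studied by Grenander (1956), the minimax $L_1$ rate is $n^{-1/3}$ (Birgé (1987)). Convexity and log-concavity give $n^{-2/5}$; see Baraud, Halconruy, and Maillard (2022). Meyer (2012) added a smoothness assumption, projected onto a cone of regression splines, and gave the $L_2$ rates $n^{-3/7}$ and $n^{-4/9}$. One of her aims was to fit heavy-tailed data, such as stock returns, that log-concavity excludes. Those faster rates come from the assumed smoothness, and they require a suitable number of knots.

In several dimensions, the usual shapes are defined by a condition on every line, and their rates deteriorate with the dimension. For log-concave densities on $\mathbb R^d$, $d\ge2$, Kim and Samworth (2016) showed that the minimax squared Hellinger risk is at least of order $n^{-2/(d+1)}$. The heavy-tailed classes of Koenker and Mizera (2010) are larger still. Samworth (2025) surveys this area.

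Exponents that do not depend on $d$ have been obtained with additional structure. Xu and Samworth (2021) found the Hellinger rate $n^{-2/5}$ for log-concave densities whose level sets are multiples of a known body. Kim, Kur, and Guntuboyina (2024) found $n^{-1/3}$, up to logarithms and under side conditions, for scale mixtures of uniform densities in fixed coordinates. Nearly parametric rates hold for Gaussian location mixtures (Saha and Guntuboyina (2020)), where the known kernel fixes the degree of smoothness.

Shapes of higher order are described by the sign changes of derivatives. Mammen (1991) used them in univariate regression, and Balabdaoui and Wellner (2007) studied $k$-monotone densities. A function vanishing at $\pm\infty$ is called *bell-shaped* if its $k$th derivative changes sign exactly $k$ times for every $k$, the fewest that Rolle's theorem allows. Kwaśnicki (2020) showed that all stable densities and extended generalized gamma convolutions have this shape, in a weak sense if they are not smooth. Kwaśnicki and Simon (2022) characterized the class. That few sign changes force regularity in one variable goes back to Pólya and Wiener (1942) and Hirschman (1950).

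In this paper we ask whether a restriction of this kind, imposed on every line, can supply the smoothness needed in $d$ dimensions. We allow $\lambda k$ sign changes of the $k$th derivative. For bounded densities with a finite moment of some positive order, the answer is yes whenever $\lambda<2$: the $L_1$ rate is $n^{-1/2}$ up to the factor $(\log n)^{d/2}$. For $d\ge4$ this fails at $\lambda=2$. We know of no earlier shape restriction defined on lines for which the exponent of $n$ was shown to be free of the dimension.

The main difficulty is that each line may have its own singular point, and nothing is assumed about how that point moves with the line. Theorems on separately analytic functions (Siciak (1969)) and low-degree tests (Rubinfeld and Sudan (1996)) also pass from lines to the whole space, and we borrow their interpolation idea. They require that many lines be free of singularities, whereas here every line may have one.

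Section 2 defines the restriction and states the approximation theorem. The estimator is given in Section 3, and its rates and the lower bounds are in Section 4. All proofs are in the Appendix.

## 2. Shape Restrictions and Piecewise Polynomials

### 2.1. Sign changes along lines

Let $h$ be a bounded Borel function on $\mathbb R$. We say that $h^{(k)}$ *changes sign at most $N$ times* if there is a nonzero real polynomial $\omega$ of degree at most $N$ such that
$$\omega\,h^{(k)}\ge0 \tag{2.1}$$
in the sense of distributions. When $h^{(k)}$ is continuous, this is the usual notion.

Let $\mathcal S_k(\lambda)$ be the set of bounded Borel functions $f$ on $\mathbb R^d$ such that, for all $x$ and $v\neq0$, the $k$th derivative of $t\mapsto f(x+tv)$ changes sign at most $\lambda k$ times. Put
$$\mathcal S(\lambda)=\bigcap_{k\ge1}\mathcal S_k(\lambda).$$
These sets are invariant under invertible affine maps of $\mathbb R^d$ and under multiplication by constants.

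The class $\mathcal S(1)$ contains all normal and multivariate $t$ densities, because their $k$th derivative on a line is a positive function times a polynomial of degree $k$. It also contains the generalized hyperbolic densities, including the skewed ones. Their restrictions to lines are multiples of extended generalized gamma convolutions (Bondesson (1992)), so the theorem of Kwaśnicki (2020) applies. The limiting case $e^{-|x|}$ shows that a cusp is allowed.

Among the non-integrable members of $\mathcal S(1)$ are indicators of half-spaces, and ridge functions $h(a'x)$ with $h$ bell-shaped. The indicator of any convex body belongs to $\mathcal S(2)$: on a chord $[a,b]$, take $\omega(t)=(t-a)^k(t-b)^k$.

### 2.2. Approximation on few cells

A finite set of hyperplanes cuts $\mathbb R^d$ into open convex *cells*. We write $|E|$ for the volume of a set and $\|f\|_\infty=\sup|f|$. Two functions are *within $\varepsilon$* on a set if they differ by at most $\varepsilon$ almost everywhere on it.

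**Theorem 1.** *Let $d\ge2$ and $1\le\lambda<2$. There is a constant $C=C(d,\lambda)$ with the following property. Let $k\ge4/(2-\lambda)$, $f\in\mathcal S_k(\lambda)$, and $0<\eta\le1/2$. For every parallelotope $Q$ and integer $l\ge1$, there are at most $l\eta^{-C}$ hyperplanes, including the faces of $Q$, such that $f$ is within $\eta^k\|f\|_\infty$ of a polynomial of degree at most $dk$ on each cell in $Q$, apart from cells of total volume at most $2^{-l}|Q|$.*

The number of hyperplanes does not depend on $k$, and it grows only logarithmically as the exceptional volume shrinks.

To see the role of $\lambda<2$, note that a singularity uses up about $k$ sign changes, so no line can afford two. We deduce that if $f$ is far from a polynomial near two points, then it is far from a polynomial near a fixed fraction of the segment between them. Such points have small total volume, so they cannot span a large simplex and must lie in a thin slab. The slab is then stretched by an affine map, and the argument is repeated inside it.

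## 3. Minimum-distance Criterion for the Estimator

Let $X_1,\dots,X_n$ be a random sample from $f$, with empirical measure $P_n$. We write $F$ and $G$ for the distributions with densities $f$ and $g$.

The *spread* $R(f)$ of a bounded density is the smallest positive integer $R$ such that, for every integer $l\ge1$, some parallelotope $Q_l$ satisfies
$$F(Q_l^c)\le2^{-l}\quad\text{and}\quad\|f\|_\infty|Q_l|\le2^{Rl}. \tag{3.1}$$
It is affine invariant, and it is finite if $E|X_1|^\gamma<\infty$ for some $\gamma>0$. It plays the part that the logarithm of height times length plays in Birgé (1987).

Let $\mathcal Y(m,j)$ consist of the unions of $m$ sets, each of which is an intersection of $m$ sets $\{P>0\}$, with $P$ a polynomial of degree at most $j$. For probability measures, define
$$\Delta(F,G)=\sup_{m,j\ge1}\ \sup_{S\in\mathcal Y(m,j)}\frac{|F(S)^{2/3}-G(S)^{2/3}|}{(m^3j^d)^{1/2}}. \tag{3.2}$$
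This distance satisfies the triangle inequality. The estimator $\hat f$ is a density in $\mathcal S(\lambda)$ at which
$$\psi(g)=\sqrt n\,\Delta(P_n,G)+R(g) \tag{3.3}$$
is within one of its infimum over the densities in $\mathcal S(\lambda)$. For measurability, the search may be confined to a countable set that is $L_1$-dense for each value of the spread.

The criterion is affine invariant. It uses no bandwidth, knots, mode, or scale, and it does not require $R(f)$. Minimum-distance estimation over a class of sets is due to Yatracos (1985), and Chan et al. (2014) combined it with piecewise polynomial approximation on the line. The power $2/3$ gives extra weight to sets of small probability, which we use to get the exact power of $\log n$.

## 4. Rates of Convergence

Fix $d\ge2$. The assumptions are the following.

A1. The density $f$ belongs to $\mathcal S(\lambda)$, where $1\le\lambda<2$.

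A2. The spread $R(f)$ is finite.

**Theorem 2.** *Under* A1 *and* A2*, there is a constant $C=C(d,\lambda)$ such that, for all $n\ge2$,*
$$E\|\hat f-f\|_1\le C\,R(f)^C\,\frac{(\log n)^{d/2}}{\sqrt n}.$$

### 4.1. Optimality and the threshold

Let $r_n(\lambda,R)$ be the minimax $L_1$ risk over the densities in $\mathcal S(\lambda)$ with spread at most $R$.

**Theorem 3.** *There is an $R_0(d)$ such that the following hold for each fixed $R\ge R_0(d)$, as $n\to\infty$.*

(a) *If $1<\lambda<2$, then $r_n(\lambda,R)\asymp(\log n)^{d/2}n^{-1/2}$.*

(b) *If $\lambda\ge2$, then $r_n(\lambda,R)\ge c\,n^{-2/(d+1)}$ for some $c=c(d)>0$.*

Part (a) shows that the class is large: it behaves like a model with $(\log n)^d$ free parameters. Part (b) uses the classical construction for convex supports (Mammen and Tsybakov (1995), Kim and Samworth (2016)). For $d\ge4$ and $\lambda\ge1$, it follows that the minimax rate is parametric up to logarithms if and only if $\lambda<2$.

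### 4.2. Restriction of a single order

The rate comes close to $n^{-1/2}$ even if only one derivative, of high order, is restricted.

**Theorem 4.** *Let $1\le\lambda<2$, and let $k$ and $R$ be positive integers. Minimize* (3.3) *to within one over the densities in $\mathcal S_k(\lambda)$ with spread at most $R$. For every $f$ in this set,*
$$E\|\hat f-f\|_1\le C\,R^Ck^{d/2}\,n^{-1/2+CR/k},\qquad C=C(d,\lambda).$$

### 4.3. Mixtures and products

Sums and products can leave $\mathcal S(\lambda)$, but they do not change the rate.

**Corollary 1.** *Fix $1\le\lambda<2$, an integer $s\ge1$, and $M,\gamma>0$. Let $\mathcal F$ be the set of densities*
$$f=\sum_{i=1}^s\prod_{j=1}^sf_{ij},\qquad f_{ij}\in\mathcal S(\lambda),\quad\|f_{ij}\|_\infty\le M,\quad\int|x|^\gamma f(x)\,dx\le M.$$
*A density that minimizes $\sqrt n\,\Delta(P_n,G)$ over $\mathcal F$ to within one has $L_1$ risk $O((\log n)^{d/2}n^{-1/2})$, uniformly over $\mathcal F$.*

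Subject to these bounds, the corollary covers linear transformations of independent bell-shaped components, finite mixtures of the examples in Section 2.1, and their truncations to polytopes with a bounded number of faces.

## 5. Discussion

For bounded densities with a finite moment of some positive order, counting sign changes along lines gives a nearly parametric rate in every fixed dimension, provided that $\lambda<2$. The restriction allows heavy tails and skewness, and the estimator has the assumed shape.

Several questions remain. The constants depend on $d$, so the results do not cover a dimension that grows with $n$. The criterion is not convex, and we give no efficient algorithm for minimizing it. At $\lambda=1$ the upper bound holds, but we do not know whether the power of $\log n$ is exact. At $\lambda=2$ and $d=2,3$, Theorem 3(b) does not rule out a nearly parametric rate.

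## Appendix: Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $d$ and $\lambda$. We use three standard facts.

**(F1)** Let $K\subset\mathbb R^r$ be a convex body, and let $E\subset K$ have $|E|\ge|K|/4$. Every polynomial $P$ of degree at most $j$ satisfies $\sup_K|P|\le(16r)^j\sup_E|P|$ (Brudnyi and Ganzburg (1973)).

**(F2)** If a set $T$ fills at least half of an interval $I$, it contains nodes $t_0<\dots<t_k$ with gaps at least $|I|/(6k)$. To find them, cut $T$ into $2k+1$ consecutive parts of equal measure and use alternate parts. The Lagrange polynomials for these nodes satisfy $\sum_i|L_i|\le(12k)^k/k!\le C^k$ on $I$.

**(F3)** Let $f$ be bounded and Borel, and fix $t$. For almost every pair $(x,y)$, the point $t$ is a Lebesgue point of $u\mapsto f((1-u)x+uy)$. This follows from Lebesgue's theorem on each line and Fubini's theorem. If a function is within $\varepsilon$ of a polynomial on a closed interval, the same bound holds at each of its Lebesgue points in that interval.

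### A.1. One line

For $0<\rho\le1/8$ and $\varepsilon>0$, consider the following property of a bounded Borel function $f$.

**(P)** For all $x\ne y$, the function $t\mapsto f((1-t)x+ty)$ is within $\varepsilon$ of a polynomial of degree at most $k$ on at least one of the intervals $[0,\rho]$ and $[1-\rho,1]$.

This property is affine invariant, and it passes to restrictions of $f$ to affine subspaces.

**Lemma 1.** *Let $a=(2-\lambda)/4>0$ and $k\ge1/a$. If $f\in\mathcal S_k(\lambda)$ and $\|f\|_\infty\le1$, then* (P) *holds for every $\rho\le1/8$, with $\varepsilon=C^k\rho^{ak}$.*

**Proof.** Integrating $\omega h^{(k)}$ by parts is a device of Hirschman (1950) and Kwaśnicki and Simon (2022). We use it locally.

Let $h(t)=f((1-t)x+ty)$, and take $\omega$ as in (2.1). One of the intervals $(-1/2,1/2)$ and $(1/2,3/2)$ contains at most $\lambda k/2$ zeros of $\omega$, counted with multiplicity. Map it affinely onto $(-3,3)$, and call those zeros $z_1,\dots,z_j$. Put $\omega_0=\prod_i(t-z_i)$. The remaining factor of $\omega$ does not vanish on $(-3,3)$, so for one choice of sign, $\nu=\pm\omega_0h^{(k)}$ is a nonnegative measure there.

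For $r=1,2$, take a smooth function $0\le\chi_r\le1$ that equals one on $[-r,r]$, has support in $(-r-1,r+1)$, and satisfies $|\chi_r^{(i)}|\le(Ck)^i$ for $i\le k$. It is obtained by convolving an indicator with $k$ uniform densities of width $1/(4k)$ and one smooth kernel. Since $|\omega_0^{(i)}|\le6^kk^i$ on $(-3,3)$, Leibniz's rule gives
$$\nu([-2,2])\le\Big|\int(\chi_2\omega_0)^{(k)}h\Big|\le(Ck)^k.$$

Let $\varphi$ be smooth, with support in $(-1,1)$ and $|\varphi|\le1$. Let $\Phi$ be the $j$-fold antiderivative of $\varphi$ that vanishes at $z_1,\dots,z_j$, with multiplicity. By the remainder formula for Hermite interpolation, $\Phi/\omega_0$ is smooth and bounded by $1/j!$. Hence
$$\Big|\int(\chi_1\Phi)^{(k)}h\Big|=\Big|\int\chi_1\frac{\Phi}{\omega_0}\,d\nu\Big|\le\frac{(Ck)^k}{j!}.$$

For $i\le j$, Rolle's theorem gives $j-i$ zeros of $\Phi^{(i)}$ in $(-3,3)$, so $|\Phi^{(i)}|\le6^{j-i}/(j-i)!\le6^kk^i/j!$ there. Outside $(-1,1)$ the derivatives of $\Phi$ of order at least $j$ vanish, and therefore $|(\chi_1\Phi)^{(k)}|\le(Ck)^k/j!$. Inside $(-1,1)$ we have $(\chi_1\Phi)^{(k)}=\varphi^{(s)}$, where $s=k-j\ge2ak$. It follows that
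$$\Big|\int\varphi^{(s)}h\Big|\le\frac{(Ck)^k}{j!}\le C^ks!.$$

Thus $h^{(s)}$ is a signed measure on $(-1,1)$ with total variation at most $C^ks!$. By Taylor's formula, $h$ is within $C^ks(6\rho)^{s-1}$ of a polynomial of degree less than $s$ on $[-6\rho,6\rho]$. Since $s-1\ge ak$, the lemma follows. $\square$

### A.2. From lines to a slab

A *slab* is the closed region between two parallel hyperplanes.

**Lemma 2.** *Let $0<\rho\le1/8$, and let $Z_0\subset\dots\subset Z_d$ be bounded measurable subsets of $\mathbb R^d$. Suppose that, for each $i<d$ and almost every $(x,y)\in Z_i\times Z_i$,*
$$|\{t\in[0,1]:(1-t)x+ty\in Z_{i+1}\}|\ge\rho/2. \tag{A.1}$$
*Then, apart from a null set, $Z_0$ lies in a slab of width $\rho^{-C}|Z_d|^{1/d}$.*

**Proof.** Put $w=(4/\rho)^{(d+1)/2}|Z_d|^{1/d}$, and suppose that no slab of width $2w$ contains almost all of $Z_0$. Then we can choose density points $p_0,\dots,p_d$ of $Z_0$, each at distance more than $w$ from the affine hull of its predecessors. Let $x_0,\dots,x_d$ be independent, with $x_i$ uniform on the part of $Z_0$ in a small ball about $p_i$. If the balls are small enough, then
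$$|\det(x_1-x_0,\dots,x_d-x_0)|>w^d.$$

Take $t_1,\dots,t_d$ uniform on $[0,1]$, independent of each other and of the $x_i$. Define $y_0=x_0$ and $y_i=(1-t_i)y_{i-1}+t_ix_i$. Each pair $(y_{i-1},x_i)$ has a density, so (A.1) applies to it. By induction on $i$, the event that $y_i\in Z_i$ and $t_i\le1-\rho/4$ for all $i\ge1$ has probability at least $(\rho/4)^d$. Fix values of $x_0,\dots,x_d$ for which its conditional probability is at least this large.

The map $(t_1,\dots,t_d)\mapsto y_d$ is one-to-one on $[0,1)^d$. Its Jacobian is the determinant above times $\prod_i(1-t_i)^{i-1}$. Therefore
$$|Z_d|>(\rho/4)^d(\rho/4)^{d(d-1)/2}w^d=|Z_d|,$$
a contradiction. $\square$

For $\delta>0$, let $D=[-\delta,\delta]^d$. Let $e(z)$ be the smallest $\alpha$ such that $f$ is within $\alpha$ of a polynomial of degree at most $dk$ on $z+D$. This function is measurable, because the infimum may be taken over polynomials with rational coefficients. We first show that it is small at most points.

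**Lemma 3.** *Suppose that* (P) *holds. If $0<\theta\le\rho$ and $\delta\le\theta^C$, then*
$$|\{z\in[0,1]^d:e(z)>C^k\varepsilon\}|\le\theta.$$

**Proof.** We use induction on the dimension. For $d=1$, take $z<z'$ with $z'-z\ge2\delta/\rho$, and apply (P) to the segment $[z-\delta,z'+\delta]$. This gives $\min\{e(z),e(z')\}\le\varepsilon$. So the set $\{e>\varepsilon\}$ has diameter at most $2\delta/\rho$, which is at most $\theta$ if $\delta\le\theta^3$.

Now let $d\ge2$. Put $\theta_1=\theta^b$, where $b$ is a large constant, and $N=\lceil\theta_1^{-C}\rceil$. Divide $[0,1]^d$ into $N^d$ equal cubes $B=B'\times I$, with $B'\subset\mathbb R^{d-1}$. Call $t\in I$ *good* for $B$ if $f(\cdot,t)$ is within $C^k\varepsilon$ of a polynomial of degree at most $(d-1)k$ on $B'$. Call $y\in B'$ *good* for $B$ if $f(y,\cdot)$ is within $\varepsilon$ of a polynomial of degree at most $k$ on $I$.

By the cases $d-1$ and $1$, with $\delta=1/N$, each $t$ and each $y$ is good for all but a fraction $\theta_1$ of the cubes that it meets. By Markov's inequality, in all but a fraction $2\sqrt{\theta_1}$ of the cubes, the good $t$ and the good $y$ both have relative measure at least $1-\sqrt{\theta_1}$. Fix such a cube $B$.

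Almost every $t$ is a Lebesgue point of $f(y,\cdot)$ for almost every $y$. Among the good $t$ with this property, choose nodes $t_0,\dots,t_k$ by (F2). Let $P_i$ be the polynomial that approximates $f(\cdot,t_i)$, and put
$$P(y,t)=\sum_iL_i(t)P_i(y).$$
This polynomial has degree at most $dk$. Interpolation reproduces polynomials of degree $k$ in $t$, so $|f-P|\le\alpha:=C^k\varepsilon$ at almost every $(y,t)\in B$ for which $y$ is good.

Define $Z_i=\{x\in B:|f(x)-P(x)|>C_1^{(d-i)k}\alpha\}$, with $C_1$ a large constant. Then $|Z_d|\le\sqrt{\theta_1}|B|$. To check (A.1), take $x,y\in Z_i$ such that (F3) holds at $t=0$ and $t=1$. By (P), along the segment from $x$ to $y$, the function $f-P$ is within $\varepsilon$ of a polynomial of degree at most $dk$ on one end interval, say $[0,\rho]$. If half of that interval were mapped outside $Z_{i+1}$, then (F1) would give
$$|f(x)-P(x)|\le\varepsilon+16^{dk}\big(C_1^{(d-i-1)k}\alpha+\varepsilon\big).$$
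For large $C_1$ this contradicts $x\in Z_i$.

By Lemma 2, $f$ is within $C_1^{dk}\alpha$ of $P$ on the part of $B$ outside a slab of width $\rho^{-C}\theta_1^{1/(2d)}/N$. Hence $e(z)\le C^k\varepsilon$ whenever $z+D$ lies in $B$ and misses the slab. The remaining points of $[0,1]^d$ have measure at most
$$2\sqrt{\theta_1}+C\theta^{-C}\theta_1^{1/(2d)}+C\delta N.$$
This is at most $\theta$ if $b$ is large and $\delta$ is at most a sufficiently high power of $\theta$. $\square$

The next lemma is the main step. It transfers the alternative in (P) from points to whole cubes, however small they are.

**Lemma 4.** *Suppose that* (P) *holds, and let $\alpha\ge\varepsilon$, $\delta>0$, and $p,q\in\mathbb R^d$. Suppose that $e((1-t)p+tq)\le\alpha$ for at least half of the $t\in[0,\rho]$ and at least half of the $t\in[1-\rho,1]$. Then $\min\{e(p),e(q)\}\le C^k\alpha$.*

**Proof.** By (F2), choose nodes $t_0,\dots,t_k\in[0,\rho]$ at which $e\le\alpha$. Let $P_i$ approximate $f$ on the cube $(1-t_i)p+t_iq+D$. For $x\in p+D$ and $y\in q+D$, the point $(1-t_i)x+t_iy$ lies in that cube. Define
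$$U(x,y)=\sum_iL_i(0)\,P_i((1-t_i)x+t_iy),$$
which is a polynomial in $(x,y)$ of degree at most $dk$. It predicts $f(x)$ by extrapolating along the segment that joins $x$ to $y$. Define $V(x,y)$ in the same way from nodes in $[1-\rho,1]$, extrapolating to $t=1$.

By (P) and (F3), almost every pair in $(p+D)\times(q+D)$ belongs to one of the sets
$$E_0=\{|f(x)-U(x,y)|\le\alpha_1\},\qquad E_1=\{|f(y)-V(x,y)|\le\alpha_1\},$$
where $\alpha_1=C^k\alpha$. By symmetry, assume that $E_0$ has relative measure at least $1/2$.

By the Cauchy–Schwarz inequality, the triples $(x,y,y')$ with both $(x,y)$ and $(x,y')$ in $E_0$ have relative measure at least $1/4$. On these triples $|U(x,y)-U(x,y')|\le2\alpha_1$. Applying (F1) in $3d$ variables gives
$$|U(x,y)-U(x,q)|\le\alpha_2:=C^k\alpha_1\quad\text{for all }x\in p+D,\ y\in q+D. \tag{A.2}$$

If $|f(x)-U(x,q)|\le\alpha_1+\alpha_2$ for almost every $x\in p+D$, then $e(p)\le\alpha_1+\alpha_2$. Otherwise this inequality fails on a set of $x$ of positive measure. For each such $x$, (A.2) shows that $(x,y)\notin E_0$ for every $y$. By Fubini's theorem, one such $x$ has $(x,y)\in E_1$ for almost every $y$. Then $f$ is within $\alpha_1$ of the polynomial $V(x,\cdot)$ on $q+D$, so $e(q)\le\alpha_1$. $\square$

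**Proof of Theorem 1.** Assume $\|f\|_\infty=1$. Take $\rho\le1/8$, to be chosen below, and $\varepsilon$ from Lemma 1.

Let $K$ be a convex polytope with interior points. By John's theorem, after an affine change of variables, $K$ lies in $[0,1]^d$ and contains a ball of radius $1/(2d)$. Put $\theta=\rho^b$, and let $\delta=\theta^C$ and $\alpha=C^k\varepsilon$ be as in Lemma 3. Define
$$Z_i=\{z\in K:e(z)>C_2^{(d-i)k}\alpha\},$$
where $C_2\ge1$ is the constant in Lemma 4. That lemma and the convexity of $K$ give (A.1), and Lemma 3 gives $|Z_d|\le\theta$. By Lemma 2, almost all of $Z_0$ lies in a slab $S$ of width $\rho^{-C}\theta^{1/d}$. For a large constant $b$, we have $|K\cap S|\le|K|/2$.

Cut $K\setminus S$ by a cubic grid of mesh $\delta$. Each resulting piece of positive volume contains a point $z\notin Z_0$, and it lies in $z+D$. So on each piece, $f$ is within $C^k\varepsilon$ of a polynomial of degree at most $dk$. The grid and the slab use at most $\rho^{-C}$ hyperplanes.

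Start with $K=Q$, and perform this step $l$ times, each time replacing $K$ by $K\cap S$. Stop early if the volume becomes zero. The last polytope has volume at most $2^{-l}|Q|$. On every cell of $Q$ outside it, the error is at most $C^k\rho^{ak}$. Taking $\rho$ to be a sufficiently high fixed power of $\eta$ makes this at most $\eta^k$, and the number of hyperplanes is then at most $l\eta^{-C}$. $\square$

### A.3. Upper bounds

**Lemma 5.** *For every $F$, the variable $Z=\sqrt n\,\Delta(P_n,F)$ satisfies $\Pr(Z>C\sqrt{1+x})\le e^{-x}$ for all $x\ge0$.*

**Proof.** The sets $\{P>0\}$ with $P$ of degree at most $j$ have VC dimension at most $Cj^d$. The usual bound for unions and intersections (Blumer et al. (1989)) shows that $\mathcal Y(m,j)$ has VC dimension at most $Cm^3j^d$.

Li, Long, and Srinivasan (2001) proved the following for a class of VC dimension $V$ and $0<\nu,\beta\le1/2$. With probability at least $1-\beta$, every set $S$ in the class satisfies
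$$|P_n(S)-F(S)|\le C\Big(\frac{V\log(1/\nu)+\log(1/\beta)}{n\nu}\Big)^{1/2}\big(P_n(S)+F(S)+\nu\big).$$
Apply this to $\mathcal Y(m,j)$ with $\nu=2^{-i}$ and $\beta=e^{-x-i-m-j}$, for all $i,m,j\ge1$. The failure probabilities sum to at most $e^{-x}$.

Given $S$ with $p=\max\{P_n(S),F(S)\}>0$, choose $i$ with $2^{-i}<p\le2^{1-i}$. Then
$$|P_n(S)^{2/3}-F(S)^{2/3}|\le\frac{|P_n(S)-F(S)|}{p^{1/3}}\le C\sqrt i\,p^{1/6}\Big(\frac{(1+x)m^3j^d}{n}\Big)^{1/2},$$
and $\sqrt i\,p^{1/6}$ is bounded. $\square$

**Lemma 6.** *Let $1\le\lambda<2$, and let $f,g\in\mathcal S_k(\lambda)$ be densities with spreads at most the integer $R$. If $\Delta(F,G)\le\tau$, where $0<\tau\le1/2$, then*
$$\|f-g\|_1\le CR^Ck^{d/2}\tau^{1-CR/k}.$$

**Proof.** If $k<4/(2-\lambda)$, the bound is trivial for large $C$. Otherwise put $\eta=\frac12(\tau/2)^{(R+1)/k}$. Apply Theorem 1 to $f$ on the parallelotope $Q_l$ of (3.1), with $(R+1)l$ in place of $l$. Let $W_l^f$ be the union of the non-exceptional cells, and let $f_l$ be the piecewise polynomial on them. Then
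$$F\big((W_l^f)^c\big)\le2^{1-l},\qquad\int_{W_l^f}|f-f_l|\le\eta^k2^{Rl}. \tag{A.3}$$
Define $W_l^g$ and $g_l$ likewise, and put $W_0^f=W_0^g=\emptyset$.

The first $l$ constructions for $f$ and $g$ use at most $h_l\le CRl^2\tau^{-CR/k}$ hyperplanes in all. These form at most $m_l=(h_l+1)^d$ cells. Hence
$$\tau\big(m_l^3(dk)^d\big)^{1/2}\le\sigma l^{3d},\qquad\text{where }\sigma=CR^Ck^{d/2}\tau^{1-CR/k}\ge\tau.$$
It suffices to prove $\|f-g\|_1\le C\sigma$, and we may assume $\sigma\le1/2$. Put $J=\lceil\log_2(1/\sigma)\rceil$. Since $2^J\le2/\tau$, we have $\sum_{l\le J}\eta^k2^{Rl}\le\tau$.

For $l\le J$, let $E_l$ be the set of points for which $l$ is the first index with $x\in W_l^f\cap W_l^g$, and let $S_l=E_l\cap\{f_l>g_l\}$. Let $S_{J+1}$ be the complement of $E_1\cup\dots\cup E_J$. By (A.3),
$$\tfrac12\|f-g\|_1=\int(f-g)_+\le\sum_{l\le J}\{F(S_l)-G(S_l)\}+2\tau+F(S_{J+1}). \tag{A.4}$$

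For $l\le J+1$, split $S_l$ into $S_l\setminus W_{l-1}^f$ and $S_l\cap W_{l-1}^f$. The first part has $F$-measure at most $2^{2-l}$. The second misses $W_{l-1}^g$, so it has $G$-measure at most $2^{2-l}$. Up to null sets, both parts belong to $\mathcal Y(m_l,dk)$.

If $u\ge v\ge0$ and $u^{2/3}-v^{2/3}\le\zeta$, then $u-v\le\frac32(\zeta v^{1/3}+\zeta^{3/2})$. So each of the two parts $S$ satisfies
$$|F(S)-G(S)|\le C\big\{\sigma l^{3d}2^{-l/3}+(\sigma l^{3d})^{3/2}\big\}.$$
The sum of these bounds over $l\le J+1$ is at most $C\sigma+C\sigma^{3/2}J^C\le C\sigma$. In particular, $F(S_{J+1})\le2^{2-J}+C\sigma\le C\sigma$. The result follows from (A.4). $\square$

**Proof of Theorem 2.** We have $\psi(\hat f)\le Z+R(f)+1$. Put $R'=\lceil2Z+R(f)+1\rceil$ and $\tau=R'/\sqrt n$. Then both $f$ and $\hat f$ have spread at most $R'$, and their $\Delta$-distance is at most $\tau$.

If $\tau\le1/2$, apply Lemma 6 with $k=\lceil R'\log(1/\tau)\rceil$. If $\tau>1/2$, use $\|\hat f-f\|_1\le2\le4\tau$. In both cases,
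$$\|\hat f-f\|_1\le C(R')^C(\log n)^{d/2}n^{-1/2}.$$
By Lemma 5, $E(R')^C\le CR(f)^C$. $\square$

**Proof of Theorem 4.** Take the same $\tau$, and apply Lemma 6 with the given $k$ and $R$. Since $\tau\ge n^{-1/2}$, we have $\tau^{1-CR/k}\le\tau n^{CR/k}$. The case $\tau>1/2$ is handled as before. Take expectations using Lemma 5. $\square$

**Proof of Corollary 1.** Apply Theorem 1 to each $f_{ij}$, with $l+2s$ in place of $l$, and use all the hyperplanes together. Put $H=s^2(2M)^s$. Then $\|f\|_\infty\le H$, and outside cells of total volume at most $2^{-l}|Q|$, the density $f$ is within $H\eta^k$ of a polynomial of degree at most $sdk$ on each cell.

By the moment bound, (3.1) holds with $H$ in place of $\|f\|_\infty$ and with one value of $R$ for all of $\mathcal F$. The proof of Lemma 6 uses nothing else about $f$ and $g$. So that lemma holds on $\mathcal F$ for every $k$, with constants that also depend on $s$. The proof of Theorem 2 then applies, with $\tau=(2Z+1)/\sqrt n$. $\square$

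### A.4. Lower bounds

Let $f_0(x)\propto(1+|x|^2)^{-d}$, a $t$ density. Let $\xi(x)=(1,x)/\sqrt{1+|x|^2}$, which is a point of the unit sphere in $\mathbb R^{d+1}$. Let $\mathcal V_m$ be the space of homogeneous polynomials of degree $2m$, restricted to that sphere. It contains the constants and has dimension $N=\binom{2m+d}{d}$.

**Lemma 7.** *Let $\lambda>1$. There is a constant $C_3$ such that, if $m\ge1$, $u\in\mathcal V_m$, and $\|u\|_\infty\le e^{-C_3m}$, then $f=f_0\,(1+u\circ\xi)$ belongs to $\mathcal S(\lambda)$.*

**Proof.** Write a line as $x_0+tv$, with $x_0\perp v$ and $|v|^2=1+|x_0|^2$. Put $t=\cot\phi$, $0<\phi<\pi$. Then $\xi$ moves along a great circle with angle $\phi$. On the line, $f$ is a positive multiple of $\sin^{2d}\phi\,\{1+U_0(\phi)\}$, where $U_0$ is a $\pi$-periodic trigonometric polynomial of degree at most $2m$, with $|U_0|\le\|u\|_\infty$.

We have
$$\frac{d}{dt}\{\sin^p\phi\;T(\phi)\}=-\sin^{p+1}\phi\,\{p\cos\phi\;T(\phi)+\sin\phi\;T'(\phi)\}.$$
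So the $k$th derivative of $f$ on the line is a nonzero constant times $\sin^{2d+k}\phi\,\{y(\phi)+U_k(\phi)/k!\}$. Here $y(\phi)=C_k^{(d)}(\cos\phi)$ is a Gegenbauer polynomial, with $k$ zeros in $(0,\pi)$, and $U_k$ is a trigonometric polynomial of degree at most $k+2m$.

The sum $y+U_k/k!$ is not identically zero, and a shift by $\pi$ multiplies it by $(-1)^k$. It therefore has at most $k+2m$ zeros in $(0,\pi)$. This settles all $k\ge2m/(\lambda-1)$.

Now let $k<2m/(\lambda-1)$, and put $w=U_k/k!$. Bernstein's inequality gives $\|U_{j+1}\|_\infty\le2(d+m+j)\|U_j\|_\infty$. Hence $\|w\|_\infty\le2^{2k+d+m}\|u\|_\infty$ and $\|w'\|_\infty\le(k+2m)\|w\|_\infty$. For large $C_3$, it follows that
$$w'^2+k(k+2d)w^2<1.$$

The function $y$ solves $y''+2d\cot\phi\;y'+k(k+2d)y=0$. So $y'^2+k(k+2d)y^2$ has derivative $-4d\cot\phi\;y'^2$, and it is smallest at $\pi/2$. At that point $y$ and $y'$ are integers, not both zero. Thus $y'^2+k(k+2d)y^2\ge1$ on $[0,\pi]$. Also $|y|\ge1$ at $0$ and $\pi$.

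For $0\le s\le1$, the function $y+sw$ therefore has no multiple zero in $[0,\pi]$ and no zero at an endpoint. Its number of zeros does not depend on $s$, so it equals $k$. $\square$

**Proof of Theorem 3(a).** The upper bound is Theorem 2. For the lower bound, let $m=\lfloor\log n/(4C_3)\rfloor$, so that $N\asymp(\log n)^d$. Let $Y_1,\dots,Y_N$ be an orthonormal basis of $\mathcal V_m$ for the uniform probability measure on the sphere. By rotation invariance, $\sum_iY_i^2\equiv N$.

Let $\mu$ be the law of $\xi(X)$ when $X$ has density $f_0$. Its density on the sphere is proportional to $(\xi_0)_+^{d-1}$, where $\xi_0$ is the first coordinate, and so it is bounded. By Bessel's inequality, the means $b_i=\int Y_i\,d\mu$ satisfy $\sum_ib_i^2\le C$. For $\theta\in\{-1,1\}^N$, put
$$u_\theta=\frac{\epsilon}{\sqrt N}\sum_i\theta_i(Y_i-b_i),\qquad f_\theta=f_0\,(1+u_\theta\circ\xi),\qquad\epsilon=c_1\sqrt{N/n}.$$
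For large $n$ we have $\|u_\theta\|_\infty\le2\epsilon\sqrt N\le\min\{1/2,e^{-C_3m}\}$. By Lemma 7, each $f_\theta$ is a density in $\mathcal S(\lambda)$. Since $f_\theta\le2f_0$, its spread is at most some $R_0(d)$.

Give $\theta$ the uniform distribution. The Kullback–Leibler divergence of $f_\theta$ from $f_0$ is at most $\int u_\theta^2\,d\mu\le C\epsilon^2$. So the mutual information $I$ between $\theta$ and the sample is at most $Cc_1^2N$.

Fix an integrable function $g$. The function $\Psi(\theta)=\|f_\theta-g\|_1$ is convex on $\mathbb R^N$, with Lipschitz constant $L\le C\epsilon/\sqrt N$. By the symmetry $\theta\mapsto-\theta$ and Khintchine's inequality,
$$E\Psi\ge E\int|u_\theta|\,d\mu\ge\frac{\epsilon(\sqrt N-C)}{\sqrt{2N}}\ge\frac\epsilon2$$
for large $n$. The inequality of Talagrand (1996) for convex Lipschitz functions of independent signs gives $\Pr(|\Psi-E\Psi|\ge t)\le Ce^{-ct^2/L^2}$. Hence $\Pr(\Psi\le\epsilon/4)\le p_0:=Ce^{-cN}$, uniformly in $g$.

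By Fano's inequality in its small-ball form (Chen, Guntuboyina, and Zhang (2016)), any estimator is at $L_1$ distance at most $\epsilon/4$ from $f_\theta$ with probability at most $(I+\log2)/\log(1/p_0)$. This is at most $1/2$ if $c_1$ is small and $n$ is large. The minimax risk is therefore at least $\epsilon/8$. $\square$

**Proof of Theorem 3(b).** The unit ball contains $N\asymp h^{-(d-1)/2}$ disjoint caps of height $h$, each of volume $v\asymp h^{(d+1)/2}$. Removing any subset of the caps leaves a convex body. Its uniform density belongs to $\mathcal S(2)$ and has spread at most some $R_0(d)$.

Two such densities that differ in one cap have squared Hellinger distance at most $Cv$. On each cap, the density is either zero or at least $c$. Choose $h$ so that $nv$ is a small constant. Assouad's lemma then gives a minimax $L_1$ risk of at least $cNv\asymp h\asymp n^{-2/(d+1)}$. $\square$
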